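\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Submodular Procurement Auctions via a Riemann Sum\\ and a Comparison of Two Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an auctioneer with a monotone submodular valuation who buys from sellers with private costs. Deng, Karbasi, Mirrokni, Paes Leme, Velegkas, and Zuo showed that a broad class of greedy algorithms can be turned into auctions that are incentive compatible (IC), individually rational (IR), and leave non-negative auctioneer surplus (NAS). They also showed that distorted greedy with cardinality bound $k$ is a bi-criteria $(1-e^{-\beta},\beta+1/k)$-approximation to the welfare for all $\beta\in[0,1]$ at once. We give short, self-contained proofs of both theorems. \textbf{i)} The welfare of distorted greedy is at least an upper Riemann sum of a single monotone function. This gives all the bi-criteria bounds together and removes the term $1/k$. \textbf{ii)} Raising a seller's bid changes none of the rounds before that seller is picked. This one fact identifies the payments and gives IC, IR, and NAS.
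\end{abstract}

\section{Introduction}

In a procurement auction, a buyer collects bids from a set $\N$ of sellers, hires some subset $S$, and pays its members. If the buyer's value is $f(S)$ and the hired sellers incur total cost $c(S)$, the trade creates welfare $f(S)-c(S)$. For monotone submodular $f$ this objective is hard to approximate multiplicatively, even when costs are public. One therefore asks for a \emph{bi-criteria $(\alpha,\beta)$-approximation}: non-negative welfare that is at least $\alpha f(\OPT)-\beta c(\OPT)$. Sviridenko, Vondr\'ak, and Ward~\cite{SVW} obtained $(1-1/e,1)$ up to a small error. Feldman~\cite{Feldman} simplified their algorithm by letting the weight on $f$ grow with time, and Harshaw, Feldman, Ward, and Karbasi~\cite{HFWK} turned this idea into the combinatorial \emph{distorted greedy} algorithm.

Deng et al.~\cite{Deng} carried these guarantees over to private costs. They obtain a polynomial-time auction in which
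\begin{itemize}
\item bidding one's cost is a dominant strategy (IC) and never causes a loss (IR);
\item the total payment is at most the value purchased (NAS);
\item the welfare is a $(1-e^{-\beta},\beta+o(1))$-approximation for every $\beta\in[0,1]$.
\end{itemize}
This result consists of two theorems: an analysis of distorted greedy \cite[Theorem~3.1]{Deng}, and a general conversion of greedy algorithms into mechanisms \cite[Theorem~4.3]{Deng}.

\subsection{Our Results}

We reprove both theorems in full generality, for the same algorithms and the same payments. The proofs use no outside results.

Section~\ref{sec:algo} treats the optimization theorem. The proof in~\cite{Deng} starts from two lemmas of~\cite{HFWK} about two auxiliary functions. For each $\beta$ it then splits the rounds into two groups, sums a geometric series, compares the sum with an exponential, and rounds $\beta$ to a multiple of $1/k$. We keep the one-round inequality of~\cite{HFWK}, which we derive in a single display. All the later steps are replaced by an inequality in which $\beta$ does not occur: the output $R$ satisfies
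\[
 f(R)-c(R)\ \ge\ \int_{1/e}^{1}\ \max_{|O|\le k}\Big\{f(O)-\frac{c(O)}{x}\Big\}\,dx .
\]
The $(1-e^{-\beta},\beta)$ guarantee is read off from the interval $[e^{-\beta},1]$, with no rounding loss. The same argument covers the stochastic version of the algorithm.

Section~\ref{sec:mech} treats the conversion theorem. The proof in~\cite{Deng} defines a critical bid for every prefix of the rounds and establishes two claims by a simultaneous induction with case analysis. It then obtains NAS by bounding the early and the late terms of the payment formula separately. We instead compare the runs at two arbitrary bids of one seller, as Chekuri and Gamzu~\cite{CG} do to prove monotonicity of iterative packing. This comparison also gives NAS directly, and no intermediate critical bids are needed.

The noisy, online, and descending settings of~\cite{Deng} are not revisited here. Appendix~\ref{apx:related} discusses related work and the origin of each ingredient.

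\section{Preliminaries}\label{sec:prelim}

There are $n=|\N|$ sellers. Seller $i$ has cost $c_i\ge0$, and $c(S)=\sum_{i\in S}c_i$. The valuation $f:2^{\N}\to\R_{\ge0}$ is monotone and submodular. That is, the marginal value $f(i\mid S)=f(S\cup\{i\})-f(S)$ is non-negative and does not increase as $S$ grows. Adding the elements of a set $O$ to $S$ one at a time shows that
\begin{equation}\label{eq:submod}
 \sum_{i\in O}f(i\mid S)\ \ge\ f(S\cup O)-f(S)\ \ge\ f(O)-f(S).
\end{equation}

A mechanism maps bids $\bm b\in\R_{\ge0}^n$ to a set $R$ of winners and a payment $p_i$ for each winner. A winner has utility $p_i-c_i$. A loser is paid nothing and has utility $0$. As in~\cite{Deng}, the mechanism is called \emph{feasible} if it has the following three properties.
\begin{itemize}
\item IC: whatever the other bids $\bm b_{-i}$ are, the bid $b_i=c_i$ maximizes the utility of seller $i$.
\item IR: whatever the other bids are, the bid $b_i=c_i$ gives seller $i$ non-negative utility.
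\item NAS: $\sum_{i\in R}p_i\le f(R)$ at every bid profile.
\end{itemize}
For randomized mechanisms we require these properties for every value of the random seed.

Fix a cardinality bound $k\in\{1,\dots,n\}$, where $k=n$ is the unconstrained case. Let $\OPT$ maximize $f-c$ over sets of size at most $k$. For $0<x\le1$, define
\[
 V(x)=\max_{|O|\le k}\Big\{f(O)-\frac{c(O)}{x}\Big\},
\]
the optimal welfare when all costs are inflated by the factor $1/x$. The function $V$ is non-decreasing because $c\ge0$, and non-negative because $O=\emptyset$ is allowed.

\section{Submodular Optimization Algorithms}\label{sec:algo}

Both algorithms of this section use the multipliers $w_j=(1-1/k)^{k-j}$ for $0\le j\le k$, with $0^0=1$. These satisfy
\begin{equation}\label{eq:w}
 0\le w_0\le 1/e,\qquad w_k=1,\qquad w_j-w_{j-1}=w_j/k>0\quad(1\le j\le k).
\end{equation}

\noindent\textbf{Distorted Greedy~\cite{HFWK}.}
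Start from $S_0=\emptyset$. In round $j=1,\dots,k$, give each seller $i\notin S_{j-1}$ the score
\[
 w_j\, f(i\mid S_{j-1})-c_i .
\]
Obtain $S_j$ by adding a seller of highest score if that score is positive, and put $S_j=S_{j-1}$ otherwise. Output $R=S_k$. Thus $S_j$ maximizes $w_jf-c$ among $S_{j-1}$ and its one-element extensions.\footnote{The description in~\cite{Deng} prints the base of the multiplier as $1-1/n$. The proof there, like the algorithm of~\cite{HFWK}, uses $1-1/k$. The two agree when $k=n$; see Remark~\ref{rem:base} for $k<n$.}

\medskip
\noindent\textbf{Stochastic Distorted Greedy~\cite{HFWK}.}
Each round draws $s\ge1$ sellers from $\N$, uniformly and independently, and applies the same rule to the drawn sellers only.

\subsection{An Integral Bound for Distorted Greedy}

The next theorem implies \cite[Theorem~3.1]{Deng}, where the coefficient of $c(\OPT)$ is $\beta+1/k$.

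\begin{theorem}\label{thm:dg}
For every $\beta\in[0,1]$, the output $R$ of distorted greedy satisfies
\[
 f(R)-c(R)\ \ge\ \int_{1/e}^1V(x)\,dx\ \ge\ (1-e^{-\beta})f(\OPT)-\beta\,c(\OPT).
\]
\end{theorem}

The proof is in Appendix~\ref{apx:algo}. The idea is to use the multiplier itself as the variable of integration. Round $j$ moves the multiplier from $w_{j-1}$ to $w_j$ and raises the distorted objective by at least $(w_j-w_{j-1})V(w_j)$. Since $V$ is non-decreasing, these gains form an upper Riemann sum, so discretization can only help.

Sampling multiplies the bound by the probability of hitting a fixed set of size $k$.

\begin{theorem}\label{thm:sdg}
Let $\rho=1-(1-k/n)^s$. The output $R$ of stochastic distorted greedy satisfies
\[
 \E[f(R)-c(R)]\ \ge\ \rho\int_{1/e}^1V(x)\,dx .
\]
\end{theorem}

For $0<\eps<1$ and $s=\lceil\frac nk\ln\frac1\eps\rceil$ we have $\rho\ge1-\eps$, which gives \cite[Theorem~B.6]{Deng}, again without the term $1/k$. For $k=n$, one draw per round already gives $\rho=1$.

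\section{The Mechanism Design Framework}\label{sec:mech}

The framework of~\cite{Deng} applies to greedy algorithms driven by a scoring rule $G(i,S,\bm b,j,r)$. Its arguments are a seller $i\notin S$, the current set $S$, the bids, the round number, and a random seed. A seller of highest score is added whenever that score is positive, and ties are broken in a fixed order.

Algorithm~\ref{alg:meta} expresses the positivity test through a dummy candidate $\bot$, which always has score $0$ and comes first in the tie-breaking order. We allow any number $m$ of rounds; in~\cite{Deng}, $m=n$.

\begin{algorithm}[ht]
\caption{The greedy algorithm with scoring rule $G$~\cite{Deng}}\label{alg:meta}
$S_0=\emptyset$\;
\For{$j=1,\dots,m$}{
 give each $i\notin S_{j-1}$ the score $G(i,S_{j-1},\bm b,j,r)$, and give $\bot$ the score $0$\;
 pick the candidate $\ell$ of highest score, breaking ties in the fixed order\;
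 put $S_j=S_{j-1}$ if $\ell=\bot$, and $S_j=S_{j-1}\cup\{\ell\}$ otherwise\;
}
\Return{$R=S_m$}\;
\end{algorithm}

\begin{assumption}\label{ass:G}
For all values of its arguments, the score $G(i,S,\bm b,j,r)$
\begin{enumerate}
\item[(1)] is non-increasing in $b_i$;
\item[(2)] is at most $0$ if $b_i>f(i\mid S)$;
\item[(3)] does not depend on $\bm b_{-i}$.
\end{enumerate}
\end{assumption}

This is \cite[Assumption~4.2]{Deng}, with ``negative'' weakened to ``at most $0$'' in (2). Algorithm~\ref{alg:pay} defines the payments.\footnote{A bid in $W_j$ must make the score of $i$ both highest and positive. This is the rule in the text and the proof of~\cite{Deng}, although the pseudocode there lists the two conditions separately.} A bid of $\infty$ stands for a seller who stays out, and receives the score $-\infty$.

\begin{algorithm}[ht]
\caption{The mechanism associated with $G$~\cite{Deng}}\label{alg:pay}
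draw a seed $r$, to be used in all runs\;
let $R$ be the output of Algorithm~\ref{alg:meta} on $\bm b$\;
\For{$i\in R$}{
 let $T_0,\dots,T_m$ be the sets built by Algorithm~\ref{alg:meta} on $(\infty,\bm b_{-i})$\;
 for $1\le j\le m$, let $W_j$ be the set of $z\ge0$ such that round $j$, started from $T_{j-1}$ with bids $(z,\bm b_{-i})$, picks $i$\;
 $p_i=\max_j\sup W_j$, where $\sup\emptyset=0$\;
}
\Return{$R$ and $(p_i)_{i\in R}$}\;
\end{algorithm}

\begin{theorem}[{\cite[Theorem~4.3]{Deng}}]\label{thm:mech}
Under Assumption~\ref{ass:G}, Algorithm~\ref{alg:pay} is a feasible mechanism.
\end{theorem}

The proof is in Appendix~\ref{apx:mech}. For NAS, suppose a winner raises her bid above the marginal value she had when she was picked. The earlier rounds are unaffected, and from then on she is too expensive, so she loses. Her payment is therefore at most that marginal value, and these marginal values telescope.

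Together, Theorems~\ref{thm:dg} and~\ref{thm:mech} give the auction described in the introduction.

\begin{corollary}\label{cor:main}
With the distorted greedy score and $m=k$, Algorithm~\ref{alg:pay} is feasible, hires at most $k$ sellers, and uses $O(nk^2)$ evaluations of $f$. Under truthful bidding it is a bi-criteria $(1-e^{-\beta},\beta)$-approximation for every $\beta\in[0,1]$.
\end{corollary}

\section{Conclusion}

The guarantees of the sealed-bid auction of Deng et al.\ follow from two monotonicity properties. Optimal welfare does not decrease as costs are scaled down, which turns the analysis of distorted greedy into a Riemann sum. A higher bid can only postpone a seller's selection, which gives both truthfulness and the bound on the payments.

\appendix

\section{Related Work}\label{apx:related}

\paragraph{Submodular Optimization.}
Comparing a greedy step with the average element of an optimal set goes back to Nemhauser, Wolsey, and Fisher~\cite{NWF}. The distorted objective is due to Feldman~\cite{Feldman}, who analyzes a continuous algorithm by integrating the growth rate of this objective over time. The proof of Theorem~\ref{thm:dg} can be viewed as a lossless discrete counterpart of that computation. With $\OPT$ as the comparison set, inequality~\eqref{eq:step} below is the combination of Lemmas~1 and~2 of Harshaw et al.~\cite{HFWK}. The sampling technique and the hitting-probability argument behind Theorem~\ref{thm:sdg} come from~\cite{Lazy,HFWK}.

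Deng et al.~\cite{Deng} discovered that a single run serves every $\beta$, by discarding the early rounds from the analysis. Our restriction to $[e^{-\beta},1]$ plays the same role. What we add is the function $V$ and the reading of the total gain as its Riemann sum.

Without a cardinality bound, the greedy-rate rule of Feige et al.~\cite{PASS} also attains the $(1-e^{-\beta},\beta)$ trade-off, as follows from the logarithmic bound of Jin et al.~\cite{Jin}. A hardness result of Feldman, quoted as \cite[Theorem~B.1]{Deng}, rules out $(1-e^{-\beta}+\eps,\beta)$ in polynomial time.

\paragraph{From Greedy Algorithms to Mechanisms.}
The truthfulness of monotone allocation with threshold payments is classical~\cite{Myerson}; we include the short argument. Lemma~\ref{lem:runs} is an instance of the \emph{loser-independence} argument of Chekuri and Gamzu \cite[Theorem~2.5]{CG}, and its case $z=\infty$ is one of the two inductive claims in~\cite{Deng}. The plan of bounding each payment by the winner's marginal value and telescoping is also that of~\cite{Deng}; we reach the bound by a shorter route. Earlier, Yang et al.~\cite{Yang} proved IC, IR, and NAS (which they call profitability) for the score $f(i\mid S)-b_i$ and coverage valuations, with payments computed from a run without the winner.

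\paragraph{Budget-feasible Mechanism Design.}
Singer~\cite{Singer} introduced procurement auctions whose total payment is limited by a fixed budget. The welfare objective has recently been studied under this constraint by Cui et al.~\cite{Cui} for submodular valuations, and by Eden et al.~\cite{Eden} for additive ones.

\section{Omitted Details from Section~\ref{sec:algo}}\label{apx:algo}

\subsection{Deterministic Distorted Greedy}

\begin{proof}[Proof of Theorem~\ref{thm:dg}]
Fix a round $j$, write $S=S_{j-1}$, and let $O$ attain the maximum in $V(w_j)$. Consider $k$ moves from $S$: ``add $i$'' for each $i\in O$, and $k-|O|$ copies of ``do nothing''. Adding $i$ raises the cost by at most $c_i$, whether or not $i\in S$. For the objective $w_jf-c$, the algorithm's move is at least as good as each of these moves, and hence as their average. Using \eqref{eq:submod} and then \eqref{eq:w}, we get
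\begin{equation}\label{eq:step}
\begin{aligned}
 w_jf(S_j)-c(S_j)
 &\ \ge\ w_jf(S)-c(S)+\frac1k\sum_{i\in O}\big(w_jf(i\mid S)-c_i\big)\\
 &\ \ge\ w_jf(S)-c(S)+\frac{w_j}{k}\big(V(w_j)-f(S)\big)\\
 &\ =\ w_{j-1}f(S_{j-1})-c(S_{j-1})+(w_j-w_{j-1})V(w_j).
\end{aligned}
\end{equation}
Sum over $j$, noting that $w_k=1$ and $w_0f(\emptyset)\ge0$. Since $V$ is non-decreasing and non-negative, and $w_0\le1/e\le e^{-\beta}$,
\[
 f(R)-c(R)\ \ge\ \sum_{j=1}^k(w_j-w_{j-1})V(w_j)\ \ge\ \int_{1/e}^1V(x)\,dx
 \ \ge\ \int_{e^{-\beta}}^1\Big(f(\OPT)-\frac{c(\OPT)}{x}\Big)dx .
\]
The last integral equals $(1-e^{-\beta})f(\OPT)-\beta\,c(\OPT)$.
\end{proof}

\begin{remark}\label{rem:base}
With base $1-1/n$ and $k<n$, even the bound with $\beta+1/k$ would fail, so $1-1/k$ is the intended reading of~\cite{Deng}. Take $k=4$ and $n=10$, and let $f$ count the covered points of a four-point set. Four sellers cover one point each, all distinct, at cost $0$. A fifth covers all four points at cost $2$, and the others cover nothing. With first multiplier $0.9^3=0.729$, the fifth seller has the highest score, $0.916$. The resulting welfare is $2<4(1-1/e)$, whereas $f(\OPT)=4$ and $c(\OPT)=0$.
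\end{remark}

\subsection{Stochastic Distorted Greedy}

\begin{proof}[Proof of Theorem~\ref{thm:sdg}]
Condition on $S_{j-1}=S$, choose $O$ as above, and extend it to a set $O'\subseteq\N$ of size exactly $k$. The sample of round $j$ meets $O'$ with probability $\rho$. Given that it does, the first element drawn from $O'$ is uniform on $O'$.

The algorithm does at least as well as the move that adds this element if it exists and lies in $O$, and does nothing otherwise. That move adds each $i\in O$ with probability $\rho/k$. Hence the first line of \eqref{eq:step} holds in conditional expectation with $\rho/k$ in place of $1/k$. Since $\rho\,(V(w_j)-f(S))\ge\rho V(w_j)-f(S)$, the other two lines hold with $\rho V$ in place of $V$. Take expectations and sum over $j$ as before.
\end{proof}

\section{Omitted Details from Section~\ref{sec:mech}}\label{apx:mech}

Fix the seed $r$, a seller $i$, and the other bids $\bm b_{-i}$. Call the execution of Algorithm~\ref{alg:meta} on $(z,\bm b_{-i})$ the \emph{$z$-run}.

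\begin{lemma}\label{lem:runs}
Let $0\le y\le z\le\infty$. The $y$-run and the $z$-run make the same picks in all rounds before the $y$-run picks $i$, and in all rounds if it never does.
\end{lemma}

\begin{proof}
Suppose both runs begin a round from the same set, as they do initially, and the $y$-run picks $\ell\ne i$, possibly $\ell=\bot$. By Assumption~\ref{ass:G}(1) and~(3), replacing $y$ by $z$ does not raise the score of $i$ and changes no other score. So the $z$-run also picks $\ell$, and the runs begin the next round from the same set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mech}]
Let $W$ be the set of bids $z$ for which the $z$-run picks $i$, and let $\tau=\sup W$. Neither depends on $b_i$. We apply Lemma~\ref{lem:runs} three times.

\emph{Payments.} Every run follows the $\infty$-run until it picks $i$. So $W=\bigcup_jW_j$, and seller $i$ is paid $\tau$ whenever she wins.

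\emph{NAS.} Suppose the $b_i$-run, with sets $S_0,\dots,S_m$, picks $i$ in round $j$, and let $z>f(i\mid S_{j-1})$. Since $i$ beat $\bot$, Assumption~\ref{ass:G}(2) gives $b_i\le f(i\mid S_{j-1})<z$. So the $z$-run also reaches $S_{j-1}$ without picking $i$. From then on, submodularity keeps the marginal value of $i$ below $z$, and $i$ never beats $\bot$. Thus no such $z$ lies in $W$, and
\[
 p_i=\tau\le f(i\mid S_{j-1})=f(S_j)-f(S_{j-1}).
\]
Summing over the winners gives $\sum_{i\in R}p_i\le f(R)-f(\emptyset)\le f(R)$.

\emph{IC and IR.} Any bid above a losing bid also loses. So bids below $\tau$ win and bids above $\tau$ lose. Every bid gives seller $i$ utility $0$ or $\tau-c_i$, and the bid $c_i$ gives her $\max\{0,\tau-c_i\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The score $w_jf(i\mid S)-b_i$ satisfies Assumption~\ref{ass:G} because $0\le w_j\le1$, so the mechanism is feasible by Theorem~\ref{thm:mech}. At truthful bids it outputs the distorted greedy set, and Theorem~\ref{thm:dg} applies. The case $\beta=0$ shows that the welfare is non-negative.

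If $\sigma_j\ge0$ is the score of the candidate picked in round $j$ of the $\infty$-run, then
\[
 \sup W_j=\max\{0,\ w_jf(i\mid T_{j-1})-\sigma_j\}.
\]
The mechanism therefore needs at most $k+1$ runs, each with $O(nk)$ evaluations of $f$.
\end{proof}

\end{document}
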